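# A short proof of the approximation scheme for the m-dimensional 0–1 knapsack problem, m fixed

Claude

*Autonomous unpublished manuscript*

We reprove, without linear programming, the theorem of Frieze and Clarke that the 0–1 knapsack problem with non-negative data and a fixed number of constraints has a polynomial approximation scheme. The accuracy is the same as theirs and the time bounds are no larger. The proof cuts an optimal solution into blocks and deletes the heaviest items of each block.

We also give a brief derivation of the known asymptotic optimum in their uniform random model.

## 1. Introduction

We study the problem

$$\text{maximise}\quad c(X)=\sum_{j\in X}c_j, \tag{1.1a}$$

$$\text{subject to}\quad a_i(X)=\sum_{j\in X}a_{ij}\le b_i,\quad i=1,\dots,m, \tag{1.1b}$$

$$X\subseteq N=\{1,\dots,n\}, \tag{1.1c}$$

with *profits* $c_j>0$, *weights* $a_{ij}\ge0$ and *capacities* $b_i>0$. Write $z^*$ for the optimum. For $0<\epsilon<1$, an *$\epsilon$-approximation* is a feasible set $\hat X$ with

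$$c(\hat X)\ge(1-\epsilon)z^*. \tag{1.2}$$

In all statements about running time, $m$ and $\epsilon$ are fixed and the data are integers of total binary length $L$.

Put $k=\lceil m(1-\epsilon)/\epsilon\rceil$. The main result of Frieze and Clarke [7] is their Theorem 2.1 together with its running time analysis. It says that an $\epsilon$-approximation can be found within either of the time bounds

$$O(n^{m+k+1}L\log L\log\log L), \tag{1.3}$$

$$O(n^{k+5}L^2\log nL\log\log nL). \tag{1.4}$$

Section 2 proves this result with a different algorithm, which rounds the weights up and fills in the usual knapsack table. It takes time $O(n^{m+k+1}L)$, which is within (1.3). A standard refinement, needed only for (1.4), reduces this to $O(n^{k+1}L\log^{4m}n)$. No outside result is used.

Section 3 is independent of Section 2 and recovers the two probabilistic theorems of [7].

### Previous work

Enumerating a few items of an optimal solution goes back to Sahni [13]. The schemes of Oguz and Magazine [12] and of [7], which follow Chandra, Hirschberg and Wong [4], complete each enumerated set by rounding down a basic optimal solution of a linear program. The error estimate is short, but it rests on the structure of basic solutions and on a polynomial algorithm for finding an optimal one. In [7] that algorithm is a lexicographic dual simplex method for (1.3) and the ellipsoid method for (1.4). Caprara, Kellerer, Pferschy and Pisinger [2] use the solver of Megiddo and Tamir [11] and need only $O(n^k)$ arithmetic operations for $m\ge2$.

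The two arguments closest to ours show that a good solution leaves some capacity unused, so that the weights need only be treated approximately.

- Grandoni and Zenklusen [8, Section 2] enumerate $m/\epsilon$ items and discard further items by profit-to-weight ratio, one constraint at a time. They then call an approximation scheme that may exceed the capacities. Three losses must be balanced: a proportional and an additive loss from discarding, and the loss of the scheme called.
- Bringmann, Kulik and Węgrzycki [1, Section 3] obtain the unused capacity from a basic solution of an auxiliary linear program, again with a proportional and an additive loss. They then apply dynamic programming to rounded profits and weights. With further ideas they reach time $n^{(m-1)/(2\epsilon)+O(m)}$ for $m\ge2$.

Our outline is the one in [8] and [1], and we do not improve on the speed of [1] or [2]. The step that appears to be new is the rule for discarding, which uses neither ratios nor linear programs. It makes the total loss a single term, bounded by one inequality that yields exactly the $k$ of [7].

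The rule has two ancestors. Dyer [5], in counting knapsack solutions, absorbs rounding errors by deleting one heavy item per constraint. Comparing each block of a sorted list with the preceding block is familiar from the bin packing scheme of Fernandez de la Vega and Lueker [6].

## 2. An approximation scheme

Let

$$q=k+m=\lceil m/\epsilon\rceil,\qquad M=qn,$$

and note that $k\ge1$.

For a feasible set $S$, let $r_i=b_i-a_i(S)$ be the remaining capacities, and let $J$ be the set of items $j\notin S$ with $a_{ij}\le r_i$ for all $i$. Scale each remaining capacity to $M$ and round the weights up:

$$w_{ij}=\lceil Ma_{ij}/r_i\rceil\in\{0,\dots,M\},\qquad j\in J,$$

where $0/0$ is read as $0$. Let $\mathrm{KP}(S)$ be the problem of maximising $c(R)$ subject to

$$R\subseteq J,\qquad w_i(R)=\sum_{j\in R}w_{ij}\le M,\quad i=1,\dots,m. \tag{2.1}$$

The algorithm, which we call $H_\epsilon$, is as follows.

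> **begin**
>
> &emsp;**for** each feasible $S\subseteq N$ with $|S|\le k$ **do** find an optimal solution $R_S$ of $\mathrm{KP}(S)$;
>
> &emsp;output a set $\hat X=S\cup R_S$ of greatest profit
>
> **end**

**Theorem 2.1.** *For every instance of (1.1) and every $0<\epsilon<1$, the output of $H_\epsilon$ is feasible and satisfies (1.2).*

**Proof.** Since $a_{ij}\le r_iw_{ij}/M$ for $j\in J$, condition (2.1) gives $a_i(R_S)\le r_i$. Hence every $S\cup R_S$ is feasible.

Let $X^*$ be optimal. If $|X^*|\le k$, the algorithm tries $S=X^*$ and we are done. Otherwise list $X^*$ in order of non-increasing profit and let $S$ consist of the first $k$ items. Cut the rest of the list into consecutive blocks of $q$ items, the last possibly shorter.

*From each block delete $m$ items, including for each $i$ an item whose weight $a_{ij}$ is largest in that block.*

If the last block has fewer than $m$ items, delete all of it. Let $R$ be the set of items remaining in the blocks. As $X^*$ is feasible, $R\subseteq J$.

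*Weight.* A block has at most $q$ items, so it loses at least a fraction $1/q$ of its weight in every constraint. Thus $a_i(R)\le(1-1/q)r_i$. Rounding adds at most $1$ per item, and so

$$w_i(R)\le(1-1/q)M+n. \tag{2.2}$$

The right side equals $M$. Therefore $R$ satisfies (2.1), and $c(\hat X)\ge c(S\cup R)$.

*Profit.* Let $D_t$ and $K_t$ be the deleted and the kept parts of the $t$th block, and put $K_0=S$. For each block $t$, the set $K_{t-1}$ has exactly $k=q-m$ items. Each of them is at least as profitable as each of the at most $m$ items of $D_t$. Hence

$$c(D_t)\le\frac mk\,c(K_{t-1}).$$

Summing over the blocks gives $z^*-c(S\cup R)\le(m/k)\,c(S\cup R)$, that is,

$$c(S\cup R)\ge(1-m/q)z^*\ge(1-\epsilon)z^*. \tag{2.3}$$

This proves (1.2). ∎

### Dynamic programming

**Theorem 2.2.** *For fixed $m$ and $\epsilon$ and integer data, $H_\epsilon$ can be run in time $O(n^{m+k+1}L)$.*

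**Proof.** Number the items of $J$ as $1,\dots,|J|$ and write $\mathbf w_j=(w_{1j},\dots,w_{mj})$. For $y\in\{0,\dots,M\}^m$, let $F_j(y)$ be the greatest profit of a subset of $\{1,\dots,j\}$ whose rounded weight vector is at most $y$. The classical recurrence is

$$F_0(y)=0,\qquad F_j(y)=\max\{F_{j-1}(y),\ c_j+F_{j-1}(y-\mathbf w_j)\},$$

where the second term is present only if $\mathbf w_j\le y$. Tracing back from $F_{|J|}(M,\dots,M)$ gives $R_S$.

The table has $O(n^{m+1})$ entries, each costing time $O(L)$. Each $w_{ij}$ is at most $M$ and is found by long division in time $O(L\log n)$. There are $O(n^k)$ sets $S$. ∎

This completes the proof of the approximation scheme, with the bound (1.3).

### A faster variant

To obtain (1.4) as well, we replace the table by repeated merging of short lists. This technique is known; see Chan [3] and, for several constraints, [1, Lemma 4.1].

**Theorem 2.3.** *For fixed $m$ and $\epsilon$ and integer data, an $\epsilon$-approximation can be found in time $O(n^{k+1}L\log^{4m}n)$.*

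**Proof.** Assume $n\ge2$ and now take $M=2qn$. Put $h=\lceil\log_2n\rceil$ and $\delta=1/(2qh)$. Cut $\{0,\dots,M\}$ into intervals with left endpoints

$$t_0=0,\qquad t_{s+1}=\lfloor(1+\delta)t_s\rfloor+1.$$

There are $O(\delta^{-1}\log M)=O(\log^2n)$ intervals, and any two integers $u,v$ in one interval satisfy $u\le(1+\delta)v$. The *type* of a set satisfying (2.1) is the $m$-tuple of intervals containing its rounded weights.

For each $S$, define lists $\Lambda(I)$ for $I\subseteq J$ recursively. If $|I|\le1$, list all subsets of $I$. Otherwise split $I$ as evenly as possible into $I'$ and $I''$, and form all unions of a member of $\Lambda(I')$ with a member of $\Lambda(I'')$. Among the unions satisfying (2.1), keep one of greatest profit of each type. Use the most profitable member of $\Lambda(J)$ in place of $R_S$.

Each $S$ requires fewer than $n$ merges, each of $O(\log^{4m}n)$ pairs. A pair costs time $O(L)$ if we tabulate the intervals and store each set as its profit, its rounded weights and pointers to its two parts. This gives the time bound.

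Feasibility and the case $|X^*|\le k$ are as before. Otherwise take $S$ and $R$ from the proof of Theorem 2.1. With the new $M$, (2.2) reads $w_i(R)\le M-n$, so

$$(1+\delta)^hw_i(R)\le\frac{M-n}{1-h\delta}=M. \tag{2.4}$$

We claim that if $|I|\le2^d$ and $0\le d\le h$, then $\Lambda(I)$ contains a set $X$ with

$$c(X)\ge c(R\cap I),\qquad w_i(X)\le(1+\delta)^dw_i(R\cap I)\quad\text{for all }i.$$

For $|I|\le1$ take $X=R\cap I$. Otherwise induction on $d$ supplies such sets for $I'$ and $I''$, with exponent $d-1$. Their union satisfies (2.1) by (2.4). The set of the same type that is kept has at least its profit and at most $1+\delta$ times each of its rounded weights. This proves the claim.

Taking $I=J$ and $d=h$ and applying (2.3) gives (1.2). ∎

## 3. Random problems

Let every $b_i$ equal $1$, and let the $c_j$ and $a_{ij}$ be independent and uniform on $[0,1]$. Denote the optimum by $Z_{mn}$. Theorems 3.1 and 3.2 of [7] state that $Z_{1n}/(2n/3)^{1/2}\to1$ in probability and that, for fixed $m$ and with probability tending to one,

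$$(1-o(1))\,\alpha_m\le Z_{mn}/n^{1/(m+1)}\le\gamma_m, \tag{3.1}$$

where $\alpha_m^{m+1}=(m+1)^m/(m^m(m+2))$ and $\gamma_m^{m+1}=e^m$.

Both follow from the next theorem, which is due to Schilling [14]; see also [9]. The proof uses a Lagrangean threshold, a standard device for random knapsacks (see for example [10]), and we claim no novelty for it.

**Theorem 3.1.** *In this model, fix $m$ and put $\mu=(n/(m+2)!)^{1/(m+1)}$. Then $Z_{mn}/\mu\to m+1$ in probability as $n\to\infty$.*

**Proof.** Fix $\theta\ge1$, put $\lambda=\theta\mu$, and take $n$ so large that $\lambda\ge1$. Let

$$s_j=\sum_{i=1}^m a_{ij},\qquad G=\{j:\lambda s_j\le c_j\}.$$

The simplex $\{y\ge0:\sum_i y_i\le t\}$ has volume $t^m/m!$, and each coordinate of its centroid is $t/(m+1)$. Conditioning on $c_j=u$ and taking $t=u/\lambda\le1$, we get

$$\mathrm E\,[a_i(G)]=n\int_0^1\frac{(u/\lambda)^{m+1}}{(m+1)!}\,du=\theta^{-m-1},$$

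$$\mathrm E\,[c(G)/\lambda]=n\int_0^1\frac{(u/\lambda)^{m+1}}{m!}\,du=(m+1)\theta^{-m-1}.$$

Each of $a_i(G)$ and $c(G)/\lambda$ is a sum of independent terms in $[0,1/\lambda]$. Its variance is therefore at most its mean divided by $\lambda$, which tends to zero. By Chebyshev's inequality, each converges in probability to its mean.

If $\theta>1$, then $G$ is feasible with probability tending to one, and $c(G)/\mu\to(m+1)\theta^{-m}$ in probability. Since $\theta$ may be arbitrarily close to $1$, this proves the lower bound.

For the upper bound take $\theta=1$. Every feasible $X$ satisfies

$$c(X)\le m\lambda+\sum_{j\in X}(c_j-\lambda s_j)\le m\lambda+\sum_{j\in G}(c_j-\lambda s_j)=c(G)+\lambda\sum_{i=1}^m\bigl(1-a_i(G)\bigr).$$

The last expression, divided by $\lambda=\mu$, tends to $m+1$ in probability. ∎

Thus $Z_{mn}/n^{1/(m+1)}\to\kappa_m$ in probability, where $\kappa_m^{m+1}=(m+1)^m/(m!\,(m+2))$. In particular $\kappa_1=(2/3)^{1/2}$. Finally, the inequalities

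$$m!\le m^m\qquad\text{and}\qquad\frac{(m+1)^m}{m!}=\prod_{t=1}^m(1+1/t)^t<e^m$$

give $\alpha_m\le\kappa_m<\gamma_m$, and (3.1) follows.
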